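# On the Dimension Dependence of Fixed Gain Recursive Estimation Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive estimator with a small fixed gain $\lambda$, driven by a bounded Lipschitz L-mixing random field, follows its exponentially stable averaged recursion with an error of order $\lambda^{1/2}$. We determine how far this can be made independent of the dimension. Let the mean field be linear with a stable matrix $-A$, let the centred field be bounded and $L$-Lipschitz, and let mixing constants of one order $r\ge1$ be prescribed. Then the worst-case $q$-th moment of the tracking error and its pathwise counterpart have the order $\min\{1,\lambda^{q/2}+\lambda^r\Lambda(A,L)\}$, up to dimension-free constants and an arbitrarily small change of $L$. Here $\Lambda$ is obtained by maximizing a determinant subject to a Riccati inequality. In particular, if $L$ exceeds the prescribed bound on $\|A\|$, then uniform L-mixing of all orders guarantees the averaging principle if and only if the dimension is $O(\log(1/\lambda))$. The result is applied to the tracking of slowly varying parameters.

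**Key words:** recursive estimation, L-mixing random fields, averaging principle, lower bounds, Riccati inequality, time-varying systems

**AMS Subject Classifications:** 62L20, 93E12, 93D09

## 1 Introduction

This work examines the limits of the averaging principle of Gerencsér [9], which builds on [7] and [8]. That principle gives a tracking error of order $\lambda^{1/2}$, both in moments and along almost every path. Its mixing hypothesis has to be checked only at frozen values of the parameter. The dimension $p$ enters Theorem 1.1 of [9] twice: the $q$-th moment is estimated by mixing constants of an order exceeding $qp$, and the multiplier depends on $p$ in an unspecified way. We ask how much of this is necessary.

The later results closest to [9] use hypotheses that control all parameter values at once. Chau, Kumar, Rásonyi and Sabanis [4] obtain the rate $\lambda^{1/2}$ in $L_1$, even for discontinuous updates. They assume conditional L-mixing and a forgetting condition with the supremum over the parameter inside the expectation. Barkhagen et al. [1] give bounds explicit in the dimension for a Langevin recursion whose update is Lipschitz in the data and strongly monotone for every data value. They also observe that additive noise forces the order $\lambda^{1/2}$. Sharp results for Markovian data are given in [14], and lower bounds for tracking in correlated Gaussian noise in [11]. We know of no lower bound on the effect of dimension under frozen-parameter mixing.

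We show that for a linear mean field this effect is governed by a single system-theoretic quantity, defined by a convex program. A primal solution gives a Lyapunov function, and hence an upper bound. A dual solution gives a random trajectory along which the estimator can be led astray, while any fixed parameter value is very unlikely to notice.

We use the definitions of [8, 9]. Let $(\mathcal F_n)$ be increasing and $(\mathcal F_n^+)$ decreasing families of $\sigma$-algebras, with $\mathcal F_n$ and $\mathcal F_n^+$ independent for each $n\ge0$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\xi\|_s=\mathrm E^{1/s}|\xi|^s$. For an adapted field $x_n(\theta)$ set

$$\gamma_s(\tau,x)=\sup_{n\ge\tau,\ \theta}\big\|x_n(\theta)-\mathrm E(x_n(\theta)\mid\mathcal F^+_{n-\tau})\big\|_s,\qquad \Gamma_s(x)=\sum_{\tau\ge1}\gamma_s(\tau,x).$$

A bounded field is L-mixing if $\Gamma_s(x)<\infty$ for all $s\ge1$. As in Lemma 2.2 of [9], $\Delta x/\Delta\theta$ is the vector-valued field $(x_n(\theta)-x_n(\theta'))/|\theta-\theta'|$, and

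$$\Gamma'_s(x)=\Gamma_s(x)+\Gamma_s(\Delta x/\Delta\theta).$$

Consider in $\mathbb R^p$ the recursions

$$\theta_n=\theta_{n-1}+\lambda\big(H_n(\theta_{n-1})+\delta H_n\big),\tag{1.1}$$

$$y_n=y_{n-1}+\lambda G_n(y_{n-1}),\tag{1.2}$$

where $\theta_0=y_0$ is deterministic and $G_n(\theta)=\mathrm EH_n(\theta)$. Put $\overline H=H-G$. Unlike in [9], the constants $K$ and $L$ below refer to the centred field.

**Condition 1.1** For all $n,\theta,\theta'$ and all outcomes,

$$|\overline H_n(\theta)|\le K,\qquad|\overline H_n(\theta)-\overline H_n(\theta')|\le L|\theta-\theta'|,\qquad|\delta H_n|\le\lambda K .$$

**Condition 1.2** The field $H$ is adapted, and $\Gamma'_r(\overline H)\le\Gamma$ for a given $r\ge1$.

**Condition 1.3** We have $G_n(\theta)=-A(\theta-\theta^*_{n-1})$, where $(\theta_n^*)$ is deterministic and

$$\|A\|\le L_0,\qquad \|e^{-At}\|\le c_0e^{-\alpha t}\quad(t\ge0).\tag{1.3}$$

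For a symmetric matrix $P$ let

$$R(P)=PA+A^TP-P^2 .$$

With $\preceq$ denoting the semidefinite order, define for $\ell>0$

$$\Lambda(A,\ell)=\min\big\{(\det Q)^{-1/2}:\ P=P^T,\ \ 0\prec Q\preceq I,\ \ \ell^2Q\preceq R(P)\big\}.\tag{1.4}$$

Fix $q\ge1$ and $0<L_-<L<L_+$, and write $\Lambda_\pm=\Lambda(A,L_\pm)$. A *system constant* is a positive number depending only on the positive numbers $K,L,L_\pm,L_0,\Gamma,c_0,\alpha,q,r$. It never depends on $p$, on $\lambda$ or on the particular matrix $A$. The letters $c,C$ denote system constants that may change from line to line. We assume throughout that $0<\lambda\le\lambda_0$, where $\lambda_0\le1$ is a sufficiently small system constant.

**Theorem 1.1** *For every $p$, every $A$ satisfying (1.3) and every $\lambda\le\lambda_0$ there is a finitely dependent field $H$ satisfying Conditions 1.1–1.3, with $\theta_n^*=y_n=0$ and $\delta H=0$, such that with probability 1*

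$$\liminf_{N\to\infty}\frac1N\sum_{n=1}^N|\theta_n-y_n|^q\ \ge\ c\min\{1,\ \lambda^{q/2}+\lambda^r\Lambda_-\}.$$

By Fatou's lemma the same lower bound holds for $\sup_n\mathrm E|\theta_n-y_n|^q$. The field depends on $\lambda$, as is permitted in Theorems 1.2 and 1.4 of [9]. The next theorem shows that no field is essentially worse.

**Theorem 1.2** *Under Conditions 1.1–1.3, both $\sup_n\mathrm E|\theta_n-y_n|^q$ and, with probability 1, $\limsup_N N^{-1}\sum_{n=1}^N|\theta_n-y_n|^q$ are at most*

$$C\min\{1,\ \lambda^{q/2}+\lambda^r\Lambda_+\}.$$

The numbers $L_\pm$ may be arbitrarily close to $L$, at the expense of the constants.

**Remark** If $A$ is normal with eigenvalues $a_i$, then

$$\Lambda(A,\ell)=\prod_{i=1}^p\max\{1,\ \ell/\operatorname{Re}a_i\}.\tag{1.5}$$

Indeed, $P=(A+A^T)/2$ gives $R(P)=P^2$, which proves "$\le$". For orthonormal eigenvectors $u_i$ and any symmetric $P$,

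$$u_i^*R(P)u_i=2(\operatorname{Re}a_i)u_i^*Pu_i-|Pu_i|^2\le(\operatorname{Re}a_i)^2,$$

so Hadamard's inequality gives "$\ge$". Thus only the modes whose decay rate is below $\ell$ are counted. For general $A$ we have $\Lambda(A,\ell)=1$ exactly when $R(P)\succeq\ell^2I$ is solvable, that is, when $\ell$ does not exceed the complex stability radius of $-A$ (cf. [10]).

For nonlinear mean fields we use a discrete form of the stability condition of [9].

**Condition 1.3′** Each $G_n$ is $L_0$-Lipschitz, and any two solutions of (1.2) started at a common time $k$ satisfy $|y_n-y_n'|\le c_0e^{-\lambda\alpha(n-k)}|y_k-y'_k|$ for $n\ge k$.

**Theorem 1.3** *Under Conditions 1.1, 1.2 and 1.3′ the conclusions of Theorem 1.2 hold with $\max\{1,c_0L_+/\alpha\}^p$ in place of $\Lambda_+$.*

Hence, in fixed dimension and for $q\ge2$, the mixing order exceeding $qp$ can be lowered to $q/2$. By Theorem 1.1 it cannot be lowered further. We do not claim that the base $c_0L/\alpha$ is optimal when $c_0>1$.

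Now let $A=A_\lambda$ have dimension $p(\lambda)$. Call a family $(H^\lambda)$ *admissible* if it satisfies Conditions 1.1 and 1.3 with fixed $K,L,L_0,c_0,\alpha$, and $\sup_\lambda\Gamma_s'(\overline H^\lambda)<\infty$ for every $s\ge1$.

**Corollary 1.4** *As $\lambda\to0$ the following hold.*

*(a) If $\log\Lambda(A_\lambda,L_+)=O(\log(1/\lambda))$, then $\sup_n\|\theta_n-y_n\|_q=O(\lambda^{1/2})$ for every admissible family and every $q$.*

*(b) If $\log\Lambda(A_\lambda,L_-)/\log(1/\lambda)$ is unbounded, then there is an admissible family with $\Gamma'_s(\overline H^\lambda)\to0$ for every $s$ such that, along a sequence of gains tending to zero, $\liminf_NN^{-1}\sum_{n\le N}|\theta_n-y_n|\ge c$ with probability 1.*

*(c) If $L>L_0$, then the conclusion of (a) holds when $p(\lambda)=O(\log(1/\lambda))$, and that of (b) holds otherwise.*

For a prescribed order $r$ the transition can be located exactly. Let $A=\alpha I$, $L>\alpha$ and $p\sim x\log(1/\lambda)/\log(L/\alpha)$ with $x>0$. By Theorems 1.1 and 1.2 and (1.5), the worst-case $q$-th moment is

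$$\lambda^{\min\{q/2,\ (r-x)_+\}+o(1)}.$$

## 2 The Proofs

We begin with some consequences of (1.3). Write $|x|_P^2=x^TPx$. Put $b=c_0^2/(2\alpha)$ and $P_0=\int_0^\infty e^{-A^Tt}e^{-At}dt$. Then

$$P_0A+A^TP_0=I,\qquad (2L_0)^{-1}I\preceq P_0\preceq bI .$$

For small $\lambda$ this gives $|(I-\lambda A)x|_{P_0}^2\le|x|_{P_0}^2-\lambda|x|^2/2$. Hence, under Conditions 1.1 and 1.3,

$$\|(I-\lambda A)^k\|\le Ce^{-c\lambda k},\qquad|\theta_n-y_n|\le d,\tag{2.1}$$

where $d$ is a system constant. The matrix $P_*=P_0/(2b^2)$ satisfies

$$R(P_*)\succeq(2b)^{-2}I.\tag{2.2}$$

The map $R$ is concave in the semidefinite order. With $J=A-P$ we have

$$R(P)=A^TA-J^TJ=P^2+PJ+J^TP.\tag{2.3}$$

Thus $R(P)\succeq0$ implies $\|J\|\le L_0$ and $\|P\|\le2L_0$. Problem (1.4) is strictly feasible by (2.2), and its minimum is attained by compactness.

**Proof of Theorem 1.1:** Put $\ell=L_-$, let $(P,Q)$ be optimal in (1.4), and let $J=A-P$.

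**Step 1** There is a matrix $V\succeq0$ such that

$$JV+VJ^T=0,\qquad VR(P)=\ell^2VQ.\tag{2.4}$$

Moreover, in some orthonormal basis $V=\operatorname{diag}(v_i)$ and $Q=\operatorname{diag}(1/\max\{1,v_i\})$.

Indeed, maximizing $\log\det Q$ under the constraints of (1.4) is a convex problem satisfying Slater's condition. The Karush–Kuhn–Tucker conditions [3, Section 5.9] provide $Z,V\succeq0$ for which

$$\log\det Q+\operatorname{tr}Z(I-Q)+\operatorname{tr}V(\ell^{-2}R(P)-Q)$$

is stationary at $(P,Q)$, and $Z(I-Q)=V(\ell^{-2}R(P)-Q)=0$. Stationarity in $P$ is the first equation of (2.4). Stationarity in $Q$ gives $Q^{-1}=Z+V$.

Since $Z=ZQ=QZ$, the matrices $Q,Z,V$ can be diagonalized simultaneously. If the eigenvalue $q_i$ of $Q$ is less than 1, then $z_i=0$ and $v_i=1/q_i$. If $q_i=1$, then $v_i\le1$. This proves the claim.

Consequently $\Lambda_-=\prod_i\max\{1,v_i\}^{1/2}$. The role of the dimension will be played by

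$$m=\operatorname{tr}(QV)=\sum_i\min\{1,v_i\}.$$

**Step 2** There is a system constant $\eta$ such that

$$\operatorname{tr}(P^2V)=\ell^2m,\qquad 2\log\Lambda_-\le\operatorname{tr}V\le Cm,\qquad\|V\|\le Cm^{1/(1+\eta)}.\tag{2.5}$$

The equality follows from (2.3) and (2.4). For the rest we perturb the exponent of $V$, in the spirit of Meyers' higher integrability estimate [12]. Let $0<\eta\le1$, $W=V^{1+\eta}$ and $U=JW+WJ^T$. In the basis of Step 1, (2.4) gives

$$U_{ij}=J_{ij}v_j(v_j^\eta-v_i^\eta).$$

Since $t(1-t^\eta)\le\eta$ on $[0,1]$, we have $|U_{ij}|\le\eta|J_{ij}|v_i^{1+\eta}$ whenever $v_j\le v_i$. By the symmetry of $U$ and the Cauchy–Schwarz inequality in each row, every symmetric $Y$ satisfies

$$|\operatorname{tr}(YU)|\le2\eta\sum_iv_i^{1+\eta}\sum_j|Y_{ij}J_{ij}|\le2\eta L_0\|Y\|\operatorname{tr}W .$$

Taking $Y=P_0$ we obtain

$$\operatorname{tr}W=2\operatorname{tr}(P_0PW)+\operatorname{tr}(P_0U)\le2b\big(\operatorname{tr}W\cdot\operatorname{tr}(P^2W)\big)^{1/2}+2\eta bL_0\operatorname{tr}W .$$

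If $4\eta bL_0\le1$, it follows that $\operatorname{tr}(P^2W)\ge\operatorname{tr}W/(16b^2)$. Taking $Y=P$ and using (2.3) and (2.4), we get

$$\ell^2\operatorname{tr}(QW)=\operatorname{tr}(P^2W)+\operatorname{tr}(PU)\ge\Big(\frac1{16b^2}-4\eta L_0^2\Big)\operatorname{tr}W .$$

So for a sufficiently small system constant $\eta$,

$$\sum_iv_i^{1+\eta}\le C\sum_i\min\{1,v_i\}v_i^\eta .$$

The terms with $v_i>2C$ contribute to the right side at most half of the left side. The others contribute at most $C(2C)^\eta m$. Thus $\operatorname{tr}W\le Cm$ with a new $C$. Now (2.5) follows from $\operatorname{tr}V\le m+\operatorname{tr}W$, $\|V\|^{1+\eta}\le\operatorname{tr}W$ and $\log\max\{1,v\}\le v$.

**Step 3** We construct a random trajectory that is unlikely to come near any given point.

Fix a system constant $\varepsilon\in(0,1/3)$ with $(1+2\varepsilon)\ell\le(1-3\varepsilon)L$. Let $X_0$ have the law $N(0,V)$ and put $X_t=e^{-Jt}X_0$. By (2.4) every $X_t$ has the law $N(0,V)$, and

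$$\dot X_t=-AX_t+PX_t.$$

Choose a system constant $C_1$ with $\operatorname{tr}V\le C_1^2m/9$. Let $t_1=C_2m$, where the system constant $C_2\ge4$ will be chosen in Step 4. Let $\mathcal G$ be the event that for all $0\le t\le3t_1$

$$|X_t|\le C_1\sqrt m,\qquad|PX_t|\le(1+\varepsilon)\ell\sqrt m,\qquad|X_t|_Q\ge(1-\varepsilon)\sqrt m .\tag{2.6}$$

We claim that $\Pr(\mathcal G)\ge1/2$ if $m\ge m_0$, where $m_0\ge1$ is a system constant chosen after $C_2$.

A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$, and deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\kappa^2)}$ (cf. [2]). Apply this to $|MX_t|$ with $M=I,P,Q^{1/2}$. The second moments are $\operatorname{tr}V$, $\ell^2m$ and $m$, while $\kappa^2\le Cm^{1/(1+\eta)}$ by (2.5). Hence, for large $m$ and fixed $t$, (2.6) holds with $C_1/2$ and $\varepsilon/2$ outside an event of probability at most $6\exp(-cm^{\eta/(1+\eta)})$.

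Since $|X_t-X_{t'}|\le(e^{L_0|t-t'|}-1)|X_{t'}|$, it suffices to have these stronger inequalities on a grid whose mesh is a small system constant. The grid has at most $Cm$ points, so a union bound proves the claim.

Next we show that for all $z\in\mathbb R^p$ and $0\le t\le3t_1$

$$\Pr\big(\mathcal G,\ |X_t-z|\le(1-2\varepsilon)\sqrt m\big)\le\mu:=e^{-\varepsilon m/2}/\Lambda_-.\tag{2.7}$$

The expectation $\mathrm E\exp\frac12(|X_t|_Q^2-|X_t-z|^2)$ factors over the coordinates of Step 1. A coordinate with $v_i>1$ contributes $v_i^{-1/2}$. A coordinate with $v_i\le1$ contributes $e^{-(1-v_i)z_i^2/2}\le1$. The expectation is therefore at most $1/\Lambda_-$. (This is the computation behind reverse water-filling in rate distortion theory.) On the event in (2.7) the exponent is at least $(2\varepsilon-3\varepsilon^2)m/2\ge\varepsilon m/2$, and Markov's inequality gives (2.7).

**Step 4** For $m\ge m_0$ we construct a field giving the lower bound $c\min\{1,\lambda^r\Lambda_-\}$.

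Put $\rho=K/L$ and $a_*=\rho\mu$. Fix a system constant $\nu\le1$ with $8\nu C_1\le\varepsilon\ell$. By (2.5), $\log(1/\mu)\le Cm$. In view of (2.1), and using only $m\ge1$, we can therefore choose $C_2$ so that

$$d\,\|(I-\lambda A)^k\|\le\varepsilon a_*\quad\text{for }\lambda k\ge t_1,\qquad a_*(e^{\nu t_1}-1)\ge\rho.\tag{2.8}$$

Let $T=\lfloor3t_1/\lambda\rfloor$. For $0\le k\le T$ define

$$a_k=\min\big\{\rho,\ a_*(e^{\nu(\lambda k-t_1)_+}-1)\big\},\qquad x_k=a_kX_{\lambda k}/\sqrt m .$$

The input that makes the averaged recursion follow $(x_k)$ is $\varphi_k=(x_k-x_{k-1})/\lambda+Ax_{k-1}$. With $t=\lambda(k-1)$,

$$\sqrt m\,\varphi_k=\frac{a_k-a_{k-1}}\lambda X_{t+\lambda}+a_{k-1}\Big(P+\frac{e^{-\lambda J}-I+\lambda J}\lambda\Big)X_t .$$

We have $0\le a_k-a_{k-1}\le(e^{\nu\lambda}-1)(a_{k-1}+a_*)\le4\nu\lambda\max\{a_{k-1},a_*\}$. Thus on $\mathcal G$, for $\lambda_0$ small enough,

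$$|\varphi_k|\le\big(4\nu C_1+(1+\varepsilon)\ell+C\lambda\big)\max\{a_{k-1},a_*\}\le(1+2\varepsilon)\ell\max\{a_{k-1},a_*\}.\tag{2.9}$$

Let $\chi$ equal 1 on $[0,\varepsilon]$, vanish on $[1-2\varepsilon,\infty)$, and be linear in between. For $1\le k\le T$ set $f_k=0$ outside $\mathcal G$. On $\mathcal G$ set

$$f_k(\theta)=\begin{cases}\varphi_k,&a_{k-1}<a_*,\\ \varphi_k\,\chi(|\theta-x_{k-1}|/a_{k-1}),&a_{k-1}\ge a_*.\end{cases}$$

By (2.9), $|f_k|\le K$ and the Lipschitz constant of $f_k$ is at most $(1+2\varepsilon)\ell/(1-3\varepsilon)\le L$. In the first case $f_k$ is constant in $\theta$ and $|f_k|\le K\mu$. In the second case (2.7) gives $\Pr(f_k(\theta)\ne0)\le\mu$ for each $\theta$. So for all $s\ge1$ and all parameter values

$$\|f_k(\theta)\|_s\le K\mu^{1/s},\qquad\|\Delta f_k/\Delta\theta\|_s\le2L\mu^{1/s}.$$

Take independent copies $f^{(j)}$, $j\ge0$, of $(f_k)_{k\le T}$. Independently of these, take i.i.d. variables $\sigma_j$ that equal $1$ and $-1$ with probability $\pi/2$ each and are $0$ otherwise. Here $\pi\in(0,1]$ is a parameter. Define

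$$H_{jT+k}(\theta)=-A\theta+\sigma_jf_k^{(j)}(\theta),\qquad1\le k\le T.\tag{2.10}$$

Conditions 1.1 and 1.3 hold. Let $\mathcal F_n$ be generated by the pairs $(\sigma_j,f^{(j)})$ with $jT<n$, and $\mathcal F_n^+$ by the remaining pairs. The centred variable $\overline H_n(\theta)$ is either $\mathcal F^+_{n-\tau}$-measurable or independent of $\mathcal F^+_{n-\tau}$, and the former holds if $\tau\ge T$. The same is true of the difference quotients. Therefore

$$\Gamma'_s(\overline H)\le(K+2L)\,T(\pi\mu)^{1/s}.\tag{2.11}$$

Let $\pi\le1$ be the largest value for which the right side with $s=r$ is at most $\Gamma$. Since $T\le Cm/\lambda$ and $e^{\varepsilon m/2}m^{-r}\ge c$,

$$\pi\ge c\min\{1,\lambda^r\Lambda_-\}.$$

Call the $j$-th period successful if $\sigma_j=1$ and its copy of $\mathcal G$ occurs. In a successful period, with the corresponding copy of $(x_k)$, we claim that

$$\theta_{jT+k}=x_k+(I-\lambda A)^k\theta_{jT},\qquad0\le k\le T.$$

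This holds for $k=0$ because $x_0=0$. For the induction step it is enough that $f_k^{(j)}(\theta_{jT+k-1})=\varphi_k$. This is immediate if $a_{k-1}<a_*$. Otherwise $\lambda(k-1)>t_1$, so (2.1) and (2.8) give $|\theta_{jT+k-1}-x_{k-1}|\le\varepsilon a_{k-1}$, and the cutoff equals 1.

For $\lambda k\ge2t_1$ we have $a_k=\rho$. As $Q\preceq I$, (2.6) and (2.8) then yield $|\theta_{jT+k}|\ge(1-2\varepsilon)\rho\ge\rho/3$. There are at least $t_1/\lambda-1\ge T/4$ such indices $k\le T$. The periods are successful independently, each with probability at least $\pi/4$. By the strong law of large numbers, with probability 1

$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}|\theta_n|^q\ge\frac\pi{16}\Big(\frac\rho3\Big)^q.\tag{2.12}$$

**Step 5** The remaining cases need only additive noise. Let $u$ be a unit vector.

If $m<m_0$, then $\Lambda_-\le C$ by (2.5). Use (2.10) with $f_k\equiv Ku$ and $T=2\lceil C_3/\lambda\rceil$. When $\sigma_j=1$,

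$$\theta_{jT+k}=KA^{-1}u+(I-\lambda A)^k(\theta_{jT}-KA^{-1}u).$$

Here $1/L_0\le|A^{-1}u|\le c_0/\alpha$. For a large system constant $C_3$, (2.1) gives $|\theta_n|\ge K/(2L_0)$ throughout the second half of the period. Since $\Gamma'_r(\overline H)\le KT\pi^{1/r}$, we may take $\pi\ge c\lambda^r$. This gives the bound $c\min\{1,\lambda^r\Lambda_-\}$ in this case too.

Finally let $\overline H_n=K\sigma_nu$ with independent symmetric signs $\sigma_n$, so that $\Gamma_r'(\overline H)=0$. Then $\theta_n$ differs by $o(1)$ from the stationary ergodic sequence $\zeta_n=\lambda K\sum_{k\ge0}\sigma_{n-k}(I-\lambda A)^ku$. We have

$$\mathrm E|\zeta_0|^2\ge\lambda^2K^2\sum_{k\ge0}(1-\lambda L_0)^{2k}\ge c\lambda,\qquad\mathrm E|\zeta_0|^4\le3(\mathrm E|\zeta_0|^2)^2 .$$

Hölder's inequality gives $\mathrm E|\zeta_0|\ge c\lambda^{1/2}$, and the ergodic theorem gives the pathwise lower bound $c\lambda^{q/2}$. Choosing the example with the larger bound completes the proof. ∎

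**Proof of Theorem 1.2:** The letters $\ell,\varepsilon,P,Q,T$ now get new meanings. Let $\ell=(L+L_+)/2$ and $e_n=\theta_n-y_n$, and put

$$g_n(x)=G_n(y_{n-1}+x)-G_n(y_{n-1}),\qquad F_n(x)=\overline H_n(y_{n-1}+x)-\overline H_n(y_{n-1}).$$

Let $h_0\le1$ be a small system constant, to be fixed in Step 2. Choose an integer $T$ with $h=\lambda T\in[h_0/2,h_0]$. For $n\in I_j=\{jT+1,\dots,(j+1)T\}$ define

$$w_n=\lambda K+\lambda\Big|\sum_{i=jT+1}^n\overline H_i(y_{i-1})\Big|.$$

Also set

$$\xi_j=w_{(j+1)T}+\frac1T\sum_{n\in I_j}w_n,\qquad\overline F_j=\frac1T\sum_{n\in I_j}F_n .$$

**Step 1** Write $e=e_{jT}$. With $C$ independent of $h_0$, we have

$$\Big|e_{(j+1)T}-e-\lambda\sum_{n\in I_j}g_n(e)-h\overline F_j(e)\Big|\le C(\xi_j+h^2|e|),\tag{2.13}$$

$$|e_n|\le C(|e|+w_n+\xi_j)\qquad(n\in I_j).\tag{2.14}$$

To see this, put $L_1=L_0+L$ and $\Sigma=\lambda\sum_{n\in I_j}|e_n-e|$. The recursions give

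$$|e_n-e|\le w_n+L_1(h|e|+\Sigma).$$

Multiply by $\lambda$ and sum over $I_j$. If $h_0L_1\le1/2$, we get $\Sigma\le2h\xi_j+2L_1h^2|e|$, which proves (2.14). The left side of (2.13) is at most $w_{(j+1)T}+L_1\Sigma$, so (2.13) follows as well.

**Step 2** We show that the block recursion is a perturbed contraction.

Let $(P',Q')$ be optimal for $\Lambda_+$. Put $\varepsilon=1-\ell^2/L_+^2$ and $P=(1-\varepsilon)P'+\varepsilon P_*$. Obtain $Q$ from $Q'$ by raising to $c_1=\min\{1,\varepsilon/(8b^2\ell^2)\}$ every eigenvalue below that number. Concavity of $R$ and (2.2) give

$$R(P)\succeq\ell^2Q+\frac\varepsilon{8b^2}I,\qquad c_1I\preceq Q\preceq I,\qquad(\det Q)^{-1/2}\le\Lambda_+ .$$

In particular $PA+A^TP\succeq cI$, whence $P\succeq cP_0$. Since also $\|P\|\le2L_0$, the norms $|\cdot|_P$ and $|\cdot|$ are equivalent up to system constants. Define

$$D_j=\sup_x\big(|\overline F_j(x)|-\ell|x|_Q\big)_+ .$$

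We can write $\overline F_j(e)=v+v'$ with $|v|\le\ell|e|_Q$ and $|v'|\le D_j$. Then

$$2\langle Pe,v-Ae\rangle\le|v|^2+|Pe|^2-2\langle Pe,Ae\rangle=|v|^2-e^TR(P)e\le-c|e|^2 .$$

Hence $|e-hAe+hv|_P\le(1-ch+Ch^2)|e|_P$. Combine this with (2.13) and fix $h_0$ small enough. For a system constant $\kappa<1$ we obtain

$$|e_{(j+1)T}|_P\le\kappa|e_{jT}|_P+C(\xi_j+D_j).$$

Since $e_0=0$, iteration and Jensen's inequality give

$$|e_{jT}|^q\le C\sum_{i<j}\kappa^{j-i}(\xi_i^q+D_i^q).\tag{2.15}$$

**Step 3** We have

$$\mathrm Ew_n^q\le C(\lambda^{q/2}+\lambda^r),\qquad\mathrm ED_j^q\le C\lambda^r(\det Q)^{-1/2}.\tag{2.16}$$

Lemma 4.1 gives $\mathrm Ew_n^{2r}\le C\lambda^r$. The first inequality follows by Jensen's inequality if $q\le2r$, and from $w_n\le2K$ if $q>2r$. Applied to the difference quotients, the same lemma gives

$$\mathrm E|\overline F_j(z)|^{2r}\le C\lambda^r|z|^{2r}.\tag{2.17}$$

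Fix a system constant $a>1$ with $a^2L<\ell$, and put $\rho_i=2Ka^{-i}/\ell$ for $i\ge0$. By Lemma 4.2 the ellipsoid $\{|x|_Q\le\rho_i\}$ is covered by at most $C(\det Q)^{-1/2}$ balls of radius $a\rho_i$, each meeting the ellipsoid. Let $\mathcal N_i$ be the set of their centres. Then $|z|\le C\rho_i$ for $z\in\mathcal N_i$.

Suppose $|\overline F_j(x)|>\ell|x|_Q$. As $\overline F_j(0)=0$ and $|\overline F_j|\le2K$, we have $\rho_{i+1}<|x|_Q\le\rho_i$ for some $i\ge0$. Then $|\overline F_j(x)|\le L|x|\le C\rho_i$, and some $z\in\mathcal N_i$ satisfies $|\overline F_j(z)|\ge(\ell/a-aL)\rho_i$. Therefore

$$\mathrm ED_j^q\le C\sum_{i\ge0}\rho_i^q\sum_{z\in\mathcal N_i}\Pr\big(|\overline F_j(z)|\ge(\ell/a-aL)\rho_i\big).$$

Each probability is at most $C\lambda^r$ by (2.17). This proves (2.16). The moment bound of the theorem now follows from (2.14)–(2.16) and (2.1).

**Step 4** We prove the pathwise bound. Put

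$$Y_j=D_j^q+w_{(j+1)T}^q+\frac1T\sum_{n\in I_j}w_n^q.$$

By (2.14) and (2.15),

$$\frac1T\sum_{n\in I_j}|e_n|^q\le C\sum_{i\le j}\kappa^{j-i}Y_i .$$

In view of (2.16) and (2.1), it is enough to show that $N^{-1}\sum_{j<N}(Y_j-\mathrm EY_j)\to0$ almost surely. In this argument the constants in $O(\cdot)$ may depend on $p$ and $\lambda$.

Let $\gamma(\tau)=\gamma_r(\tau,\overline H)$. Conditional expectation is an $L_r$ contraction and the $\mathcal F^+_n$ decrease, so $\gamma(\tau)\le2\gamma(\tau')$ for $\tau'\le\tau$. Hence $\gamma(\tau)\le2\Gamma/\tau$.

The supremum defining $D_j$ may be restricted to $|x|_Q\le\rho_0$. For $0<t\le1$, restrict it further to a $t$-net with $O(t^{-p})$ points. This changes $Y_j$ by $O(t)$. The result is a bounded function of $O(t^{-p})$ variables $\overline H_n(\theta)$, $n\in I_j$, and it is Lipschitz in the maximum norm uniformly in $t$.

For $i<j$ replace each of these variables by its conditional expectation given $\mathcal F^+_{(i+1)T}$. The $L_1$ error is $O(t^{-p}/(j-i))$, and the resulting variable is independent of the bounded, $\mathcal F_{(i+1)T}$-measurable variable $Y_i$. Taking $t=(j-i)^{-1/(p+1)}$ we get

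$$|\operatorname{Cov}(Y_i,Y_j)|=O\big((j-i)^{-1/(p+1)}\big).$$

The variance of the average of $N$ terms is thus $O(N^{-1/(p+1)})$. Chebyshev's inequality and the Borel–Cantelli lemma give convergence along $N=k^{2(p+1)}$. Since the $Y_j$ are uniformly bounded, the whole sequence converges. ∎

**Proof of Theorem 1.3:** Compare the solutions of (1.2) started from $\theta_{k-1}$ at time $k-1$ and from $\theta_k$ at time $k$, and sum over $k$. This gives

$$|e_n|\le2K\lambda c_0\sum_{k\le n}e^{-\lambda\alpha(n-k)}\le C.$$

Apart from this bound, only Step 2 of the preceding proof used linearity. It therefore suffices to prove (2.15) with $Q=s^2I$, where $s=\min\{1,\alpha/(c_0L_+)\}$.

Let $\psi_j$ be the composition of the maps $x\mapsto x+\lambda g_n(x)$ over $n\in I_j$. Step 1 with zero noise gives $|\psi_j(x)-x-\lambda\sum_{I_j}g_n(x)|\le Ch^2|x|$. Together with (2.13), this yields

$$|e_{(j+1)T}-\psi_j(e_{jT})|\le(\ell sh+Ch^2)|e_{jT}|+C(\xi_j+D_j).$$

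Define

$$N_j(x)=\sup_{i\ge j}e^{\alpha h(i-j)}|\psi_{i-1}\circ\dots\circ\psi_j(x)|,$$

where the term with $i=j$ is $|x|$. By Condition 1.3′, $N_j$ is $c_0$-Lipschitz, $|x|\le N_j(x)\le c_0|x|$, and $N_{j+1}(\psi_j(x))\le e^{-\alpha h}N_j(x)$. Thus

$$N_{j+1}(e_{(j+1)T})\le(e^{-\alpha h}+c_0\ell sh+Ch^2)N_j(e_{jT})+C(\xi_j+D_j).$$

Since $c_0\ell s\le\alpha\ell/L_+<\alpha$, a small $h_0$ gives (2.15). ∎

**Proof of Corollary 1.4:** In (a) we have $\Lambda_+\le\lambda^{-B}$ for some $B\ge1$ and all small $\lambda$. Apply Theorem 1.2 with $r=q/2+B$.

In (b) take a sequence of gains tending to zero along which the ratio tends to infinity. By (2.5) we may assume $m\ge m_0$ along it. Use the field (2.10) with $\pi=1$ for these gains, and $\overline H=0$ for the others. By (2.11),

$$\Gamma'_s(\overline H^\lambda)\le C\lambda^{-1}me^{-\varepsilon m/(2s)}\Lambda_-^{-1/s}\to0$$

for every $s$, and (2.12) gives the lower bound.

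For (c) choose $L_-\in(L_0,L)$. By (2.2) and (2.3),

$$(L_-/L_0)^p\le\Lambda_-\le\Lambda_+\le\max\{1,2bL_+\}^p ,$$

so (a) or (b) applies. ∎

## 3 Tracking a Time Varying Parameter

For its state-space estimation scheme, [9] obtains the pathwise error $\dot S^{1/3}$ with a gain of order $\dot S^{2/3}$, where $\dot S$ is the rate of change of the parameter. We now determine what the best fixed gain can guarantee over the class of fields of Section 1. The lower bound concerns this class and the recursion (1.1). It is not a bound for arbitrary estimators or for the special state-space scheme.

**Condition 3.1** We have $\theta_0=\theta_0^*$, $|\theta_n^*|\le1$ and $|\theta_n^*-\theta_{n-1}^*|\le\dot S$ for all $n$.

Fix $A$ satisfying (1.3). Let $\mathcal R(\lambda)$ be the smallest number such that

$$\limsup_{N\to\infty}\Big(\frac1N\sum_{n=1}^N|\theta_n-\theta_n^*|^q\Big)^{1/q}\le\mathcal R(\lambda)$$

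holds with probability 1 for every system satisfying Conditions 1.1–1.3 and 3.1. Put

$$\Psi(\Lambda)=\min\big\{1,\ \dot S^{1/3}+(\dot S^r\Lambda)^{1/(q+r)}\big\}.$$

**Theorem 3.1** *For $0<\dot S\le\lambda_0^{3/2}$,*

$$c\,\Psi(\Lambda_-)\le\inf_{0<\lambda\le\lambda_0}\mathcal R(\lambda)\le C\,\Psi(\Lambda_+).$$

*The upper bound is achieved by $\lambda=\min\{\dot S^{2/3},(\dot S^q/\Lambda_+)^{1/(q+r)}\}$.*

Thus the rate $\dot S^{1/3}$ persists as long as $\Lambda_+\le\dot S^{-(2r-q)/3}$. Once $\Lambda_-\ge\dot S^{-r}$, every gain $\lambda\le\lambda_0$ has a worst-case error of order one.

**Proof:** The lag $z_n=y_n-\theta_n^*$ satisfies

$$z_n=(I-\lambda A)z_{n-1}-(\theta_n^*-\theta_{n-1}^*),\qquad z_0=0 .$$

By (2.1), $|z_n|\le C\dot S/\lambda$ and $|y_n|\le C$. Theorem 1.2 therefore gives

$$\mathcal R(\lambda)\le C\min\big\{1,\ \lambda^{1/2}+(\lambda^r\Lambda_+)^{1/q}+\dot S/\lambda\big\}.$$

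Substituting the stated gain proves the upper bound.

For the lower bound take no noise and $\theta_n^*=u\sin(n\dot S)$ with $|u|=1$. Then $z_n-\operatorname{Im}(e^{in\dot S}\zeta)\to0$, where

$$(\omega I+\lambda A)\zeta=-\omega u,\qquad\omega=e^{i\dot S}-1.$$

Hence $|\zeta|\ge|\omega|/(|\omega|+\lambda L_0)\ge c\min\{1,\dot S/\lambda\}$. The sequence $|\operatorname{Im}(e^{in\dot S}\zeta)|$ is bounded by $|\zeta|$ and has mean square $|\zeta|^2/2$, so its mean is at least $|\zeta|/2$. Together with Theorem 1.1 this gives

$$\mathcal R(\lambda)\ge c\min\big\{1,\ \max\{\lambda^{1/2},\ (\lambda^r\Lambda_-)^{1/q},\ \dot S/\lambda\}\big\}.$$

The geometric mean of the first and third terms with weights $2/3$ and $1/3$ is $\dot S^{1/3}$. That of the second and third with weights $q/(q+r)$ and $r/(q+r)$ is $(\dot S^r\Lambda_-)^{1/(q+r)}$. The maximum dominates both. ∎

## 4 Appendix: Two Auxiliary Lemmas

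The first lemma is a bounded, vector-valued version of a moment inequality of Dedecker and Doukhan [5]. We include a proof to show that the constant does not depend on the dimension.

**Lemma 4.1** *Let $r\ge1$, and let $(x_n)$ be an adapted $\mathbb R^p$-valued process with $\mathrm Ex_n=0$, $|x_n|\le B$ and $\Gamma_r(x)\le\Gamma$. Then a sum $S_N$ of $N$ consecutive terms satisfies*

$$\|S_N\|_{2r}^2\le C_rNB(B+\Gamma),$$

*where $C_r$ depends only on $r$.*

**Proof:** We may number the terms from 1. Put $s=2r$ and $f(x)=|x|^s$. Then $\nabla f(0)=0$ and $\|\nabla^2f(x)\|\le s(s-1)|x|^{s-2}$. Let $M=B+\max_{n\le N}\|S_n\|_s$. Taylor's formula gives

$$f(S_n)-f(S_{n-1})\le\sum_{i=1}^{n-1}\langle\nabla f(S_i)-\nabla f(S_{i-1}),x_n\rangle+s(s-1)(|S_{n-1}|+B)^{s-2}B^2 .$$

The $i$-th difference of gradients is $\mathcal F_i$-measurable, and its norm is at most $s(s-1)(|S_{i-1}|+B)^{s-2}B$. The variable $\mathrm E(x_n\mid\mathcal F_i^+)$ is centred and independent of $\mathcal F_i$, so $\|\mathrm E(x_n\mid\mathcal F_i)\|_r\le\gamma_r(n-i,x)$. Take expectations, apply Hölder's inequality and sum over $n$. This yields

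$$(M-B)^s\le s(s-1)NB(B+\Gamma)M^{s-2}.$$

So either $M\le2B$ or $M^2\le2^ss(s-1)NB(B+\Gamma)$. ∎

For the second lemma we use Rogers' theorem [13] in the following form. There is an absolute constant $C_*$ such that, for all $k\ge1$ and $t\ge1$, a ball of radius $t$ in $\mathbb R^k$ can be covered by at most $C_*k^{5/2}t^k$ unit balls. (Rogers treats $k\ge9$; for smaller $k$ the volume bound $(3t)^k$ suffices.) The grouping of axes follows Dumer, Pinsker and Prelov [6].

**Lemma 4.2** *Let $c_1>0$, $c_1I\preceq Q\preceq I$ and $a>1$. The ellipsoid $\{|x|_Q\le1\}$ can be covered by at most $C(\det Q)^{-1/2}$ Euclidean balls of radius $a$, where $C$ depends only on $a$ and $c_1$.*

**Proof:** Put $\beta=a^{1/3}$. Let $E_l$ be spanned by the principal directions whose semi-axes lie in $[\beta^l,\beta^{l+1})$, and let $k_l=\dim E_l$. Only indices $0\le l<M$ occur, where $M$ depends on $a$ and $c_1$ alone.

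Let $x$ be in the ellipsoid, with components $x_l\in E_l$. The numbers $t_l=|x_l|/\beta^{l+1}$ satisfy $\sum t_l^2\le1$. Round each $t_l$ up to a positive multiple $s_l$ of $(\beta-1)/\sqrt M$. Then $(\sum s_l^2)^{1/2}\le\beta$, and the number of possible vectors $(s_l)$ is bounded in terms of $a$ and $c_1$.

Fix such a vector. In each nontrivial $E_l$, cover the ball of radius $\beta^{l+1}s_l$ about the origin by balls of radius $\beta^2s_l$. One ball suffices if $l\le1$. Otherwise at most $C_*k_l^{5/2}\beta^{(l-1)k_l}\le C\beta^{lk_l}$ balls suffice.

A product of such balls lies in a ball of radius $\beta^2(\sum s_l^2)^{1/2}\le a$. The number of products is at most $C^M\prod_l\beta^{lk_l}\le C^M(\det Q)^{-1/2}$. Taking the union over the vectors $(s_l)$ proves the lemma. ∎

## References

[1] M. Barkhagen, N.H. Chau, É. Moulines, M. Rásonyi, S. Sabanis, and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams in the logconcave case, *Bernoulli* **27** (2021), 1–33.

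[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford: Oxford University Press, 2013.

[3] S. Boyd and L. Vandenberghe. *Convex Optimization.* Cambridge: Cambridge University Press, 2004.

[4] H.N. Chau, C. Kumar, M. Rásonyi, and S. Sabanis. On fixed gain recursive estimators with discontinuity in the parameters, *ESAIM: Probability and Statistics* **23** (2019), 217–244.

[5] J. Dedecker and P. Doukhan. A new covariance inequality and applications, *Stochastic Processes and their Applications* **106** (2003), 63–80.

[6] I. Dumer, M.S. Pinsker, and V.V. Prelov. On coverings of ellipsoids in Euclidean spaces, *IEEE Trans. Information Theory* **50** (2004), 2348–2356.

[7] S. Geman. Some averaging and stability results for random differential equations, *SIAM J. Applied Mathematics* **36** (1979).

[8] L. Gerencsér. On a class of mixing processes, *Stochastics* **26** (1989), 165–191.

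[9] L. Gerencsér. On fixed gain recursive estimation processes, *J. Mathematical Systems, Estimation, and Control* **6(3)** (1996), 1–31.

[10] D. Hinrichsen and A.J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation, *Systems and Control Letters* **8** (1986), 105–113.

[11] S. Khodadadian. Stochastic tracking of drifting affine fixed points, arXiv:2610.25699, 2026.

[12] N.G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, *Ann. Scuola Norm. Sup. Pisa* **17** (1963), 189–206.

[13] C.A. Rogers. Covering a sphere with spheres, *Mathematika* **10** (1963), 157–164.

[14] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation, arXiv:2609.14922, 2026.
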